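\documentclass{article}
\usepackage[a4paper,margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[hidelinks]{hyperref}

\theoremstyle{definition}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{example}[theorem]{Example}
\newcommand{\E}{\mathbb E}
\newcommand{\err}{\mathrm{err}}

\title{The worst-case cost of time dependent loss reweighting\\ for networks that do not see the time}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Reweighting a Generator Matching or Edit Flows loss over time is harmless when the network can fit every time separately. This note determines what it costs when the network has no time input. Let $W$ be the ratio of the loss weight to the hazard rate, and let $V^+$ and $V^-$ be its total increase and total decrease. Among Edit Flows whose training paths stop on reaching the data, the worst-case total variation error of the optimally trained sampler is exactly
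\[
\min\left\{1,\ \frac{\max(V^+,V^-)}{\max(W(0),W(1))}\right\}.
\]
The same upper bound holds for Gaussian flow matching with $X_1$-prediction, where we show it is sharp whenever $W$ is monotone or vanishes at an endpoint. For insertion models trained with the hazard dropped from the loss, the worst-case error on sequences of length at most $n$ is $1-(1+o(1))(\log n)^2/n$. It tends to one even over a binary alphabet.
\end{abstract}

\section{Introduction}
Flow matching \cite{fm}, Generator Matching (GM) \cite{gm} and Edit Flows \cite{ef} learn a generator by regressing on conditional generators at random times. Billera, Nordlinder and Murrell \cite{bnm} showed that these times may be weighted almost arbitrarily: a model with zero reweighted GM loss samples the data distribution. In particular, the hazard rate may be removed from the loss and kept only in the sampler.

To reach zero loss, the network must in general depend on $t$. Some networks do not. One motivating example in \cite{bnm} is OneFlow \cite{oneflow}, which removes the hazard from the loss and also predicts insertions without a time input. Continuous models are trained without time as well \cite{sun,eqm}. We call such networks \emph{time-blind}. For them the weight decides how different times are averaged, so it affects the sampler even with unlimited data and capacity.

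Here we determine how much of the conclusion of \cite{bnm} survives for time-blind networks. Up to scale, exactly one weight is always correct. For the other weights we compute the worst-case error (Theorems~\ref{thm:upper} and~\ref{thm:sharp}). It is governed by the variation of the weight, so a uniformly small change can make the samples almost entirely wrong. We then show that large errors already occur for two standard paths, Gaussian interpolation (Theorem~\ref{thm:gauss}) and insertion from the empty sequence (Theorem~\ref{thm:ins}).

\section{Preliminaries}
We use the notation of \cite{bnm}. The training process $X_t$ has law $p_t$, and $\langle p,f\rangle=\int f\,dp$. The conditional generators are linearly parametrized with the hazard factored out:
\[
\mathcal L_t^zf(x)=h(t)\,\langle \mathcal K_xf,F_t^z(x)\rangle,\qquad h(t)=\frac1{1-t}.
\]
A general hazard $\dot\kappa_t/(1-\kappa_t)$ takes this form if $\kappa_t$ is used as the time. A time-blind network $F^\theta(x)$ is trained with
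\[
L(\theta)=\int_0^1 w(t)\,\E\big[D_{X_t}(F_t^Z(X_t),F^\theta(X_t))\big]\,dt,
\]
where the $D_x$ are Bregman divergences and $w$ includes the density of the time distribution. An expected Bregman divergence is minimized at the mean \cite[Proposition~1]{banerjee}, so the pointwise minimizer is
\begin{equation}\label{eq:min}
\bar F(x)=\frac1{\mu(x)}\int_0^1w(t)p_t(x)\,\E[F_t^Z(x)\mid X_t=x]\,dt,\qquad \mu(x)=\int_0^1w(t)p_t(x)\,dt.
\end{equation}
Boundary values, such as zero rates, are allowed. The \emph{sampler} starts from $p_0$ and follows the generator $h(t)\langle\mathcal K_xf,\bar F(x)\rangle$ on $[0,1)$. Since $\int_0^1h=\infty$, it is a time-homogeneous process run forever.

The data distribution $p_1$ has finite support $K$. Let $q(z)$ be the probability that the sampler ends at $z\in K$, and put
\[
\err=\max_{A\subset K}\big(p_1(A)-q(A)\big)=1-\sum_{z\in K}\min(p_1(z),q(z)).
\]
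This is the total variation distance between $p_1$ and the output, if failure to end in $K$ is counted as a separate outcome.

Throughout, the \emph{relative weight} $W=w/h$ is continuous and of bounded variation on $[0,1]$, and positive on $(0,1)$. Its positive and negative variations satisfy $V^+-V^-=W(1)-W(0)$. We define
\[
\beta(W)=\min\left\{1,\ \frac{\max(V^+,V^-)}{\max(W(0),W(1))}\right\},
\]
with $\beta(W)=1$ if the denominator is zero. We consider two families of models.

\paragraph{Jump models.} The state space is finite, and consists of the states that $X_t$ visits with positive probability. Given the latent state, which may itself evolve, $X_t$ jumps to $y$ at rate $h(t)R_t(y)$. The expected number of jumps is finite, and the network predicts the multipliers $R_t(y)$. We assume:
\begin{itemize}
\item[(A)] The training path never leaves a point of $K$, and $\mu(x)<\infty$ for $x\notin K$.
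\end{itemize}
On $K$ the targets vanish, and hence so do the learned rates. A condition of this kind is needed whatever the weight, since a time-blind sampler cannot stop at a state with a probability strictly between $0$ and $1$.

By an \emph{Edit Flow} we mean the mixture path of \cite{ef}. One draws a pair of aligned words, which may contain blanks, from a finitely supported distribution. Each position switches from its first symbol to its second at an independent uniform time, and $X_t$ is the current word with the blanks removed. Then $R_t(y)$ counts the pending edits that would produce $y$. The second part of (A) is automatic, because $p_t(x)=O(1-t)$ for $x\notin K$. The original loss of \cite{ef} has $W\equiv1$. Dropping the hazard, with $t$ uniform, gives $W(t)=1-t$.

\paragraph{Gaussian flow matching.} Here $X_t=(1-t)X_0+tX_1$ in $\mathbb R^d$, $d\ge2$, with $X_0\sim\mathcal N(0,I)$ independent of $X_1$. The loss is $\int w(t)\E\|X_1-\hat x^\theta(X_t)\|^2dt$, with minimizer $\hat x$. The sampler solves $\dot x=h(t)(\hat x(x)-x)$. It ends at $z\in K$ if it reaches $z$ or converges to $z$.

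\section{Previous work}
Exactness for constant $W$ is an instance of a classical principle: a time-homogeneous Markov process can reproduce the occupation measure of a time dependent one \cite{ks,altman}. Conservation of flux likewise underlies GFlowNets \cite{gfn} and Poisson flows \cite{pfgm}. We claim no novelty for that case.

For masked diffusion the optimal predictor does not depend on time \cite{radd}, so \cite{bnm} applies as it stands. For Gaussian paths, Sun et al.\ \cite{sun} bound the error caused by removing the time input. Later analyses \cite{kadkhodaie,helbling,chavez} give conditions under which $t$ can be recovered from $X_t$, and Helbling et al.\ \cite{helbling} also isolate the part of the loss that is due to time-blindness. These works explain why time-blind models succeed on favourable data. We are not aware of an earlier determination of the worst-case sampling error as a function of the weight.

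\section{Result}
\subsection{An upper bound in terms of the variation of the weight}
Define the signed measure
\[
\nu=W(1)p_1-W(0)p_0-\int_0^1p_t\,dW(t).
\]
In a jump model, define the \emph{flux}
\[
J(x,y)=\int_0^1w(t)\,\E[\mathbf 1_{X_t=x}R_t(y)]\,dt=\E\sum_{\tau:\,X_{\tau-}=x,\ X_\tau=y}W(\tau),\qquad x\ne y.
\]
By \eqref{eq:min}, the learned multiplier is $J(x,y)/\mu(x)$. The sampler therefore moves from $x\notin K$ to $y$ with probability proportional to $J(x,y)$. Every state is joined to $K$ by transitions of positive flux, so the sampler ends in $K$ almost surely.

Integration by parts along each training path gives
\begin{equation}\label{eq:balance}
\sum_{x,y}J(x,y)\big(f(y)-f(x)\big)=\langle\nu,f\rangle .
\end{equation}
For $0\le f\le1$, this is at most $C_W:=W(0)+W(1)+V^++V^-$ in absolute value.

\begin{lemma}\label{lem:harm}
In either family of models, suppose $W(1)>0$. Let $A\subset K$, and let $\varphi(x)$ be the probability that the sampler started at $x$ ends in $A$. Then $\langle\nu,\varphi\rangle=0$.
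\end{lemma}
\begin{proof}
In a jump model, conditioning on the first jump gives
\begin{equation}\label{eq:harm}
\sum_yJ(x,y)\big(\varphi(y)-\varphi(x)\big)=0
\end{equation}
for $x\notin K$. It also holds for $x\in K$, where $J(x,\cdot)=0$. (This does not use $W(1)>0$.) Now sum over $x$ and apply \eqref{eq:balance}. The Gaussian case is proved in Appendix~\ref{app:flow}.
\end{proof}

\begin{theorem}\label{thm:upper}
For every jump model satisfying (A), and for Gaussian flow matching, $\err\le\beta(W)$.
\end{theorem}
\begin{proof}
If $W(1)=0$, then $V^-\ge W(0)$ and $\beta(W)=1$. Otherwise fix $A\subset K$ and let $m(t)=\langle p_t,\varphi\rangle\in[0,1]$. Then $m(0)=q(A)$ and $m(1)=p_1(A)$, and Lemma~\ref{lem:harm} gives
\[
W(1)m(1)-W(0)m(0)=\int_0^1m\,dW\le V^+.
\]
If $W(1)\ge W(0)$, it follows that $W(1)(m(1)-m(0))\le V^+$. If $W(1)<W(0)$, it follows that
\[
W(0)(m(1)-m(0))\le (W(0)-W(1))m(1)+V^+\le V^-.
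\]
In both cases $p_1(A)-q(A)\le\beta(W)$.
\end{proof}

\subsection{The bound is sharp for Edit Flows, for every weight}
The proof suggests how to make the sampler favour one outcome. While $W$ decreases, the training path should sit at states from which the sampler produces that outcome. While $W$ increases, it should sit at states from which the sampler does not. We first arrange this on a line, and then reproduce the line inside an Edit Flow.

Let $W_0,\dots,W_r>0$ have total increase $v^+$ and total decrease $v^-$. Fix $\alpha\in(0,1)$ and an integer $M\ge1$. Two walkers $s\in\{+,-\}$, of masses $\alpha_+=\alpha$ and $\alpha_-=1-\alpha$, start at $0\in\mathbb Z$. Each makes trips numbered $0,\dots,r$, by unit steps along the shortest route. Trip $j<r$ ends at $M$ if $W_{j+1}<W_j$, and at $-M$ otherwise. Trip $r$ ends at $s(M+1)$. Every step of trip $j$ adds $\alpha_sW_j$ to the flux of the directed edge it uses.

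Consider the Markov chain that moves in proportion to this flux. Let $\psi_M(c)$ be the probability that, started at $c$, it is absorbed at $M+1$.

\begin{lemma}\label{lem:line}
As $M\to\infty$, $\psi_M(0)\to\min\{1,(\alpha W_r+v^-)/W_0\}$.
\end{lemma}
\begin{proof}
All $M$ edges between $0$ and $sM$ carry the same outward flux $A_s>0$ and the same inward flux $B_s$. Neither depends on $M$. The last edge on side $s$ carries outward flux $\alpha_sW_r$. Summation by parts over the trips gives
\[
A_+-B_+=\alpha W_r+v^-=:\gamma>0,\qquad A_--B_-=(1-\alpha)W_r-v^+=W_0-\gamma.
\]
Equation \eqref{eq:harm} at $0$ says that $A_+(\psi_M(1)-\psi_M(0))$ and $A_-(\psi_M(0)-\psi_M(-1))$ have a common value $\iota$. Solve the equations at the other sites outwards and add up the increments. This gives $1-\psi_M(0)=\iota\Sigma_+$ and $\psi_M(0)=\iota\Sigma_-$, where
\[
\Sigma_s=\frac1{A_s}\sum_{i=0}^{M-1}\Big(\frac{B_s}{A_s}\Big)^i+\frac1{\alpha_sW_r}\Big(\frac{B_s}{A_s}\Big)^M .
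\]
Hence $\psi_M(0)=\Sigma_-/(\Sigma_++\Sigma_-)$. We have $\Sigma_+\to1/\gamma$. Also $\Sigma_-\to1/(W_0-\gamma)$ if $\gamma<W_0$, and $\Sigma_-\to\infty$ otherwise.
\end{proof}

\begin{theorem}\label{thm:sharp}
For every $W$, the supremum of $\err$ over Edit Flows satisfying (A) equals $\beta(W)$.
\end{theorem}
\begin{proof}
By Theorem~\ref{thm:upper} we need only the lower bound. Fix $0<t_0<\dots<t_r<1$, put $W_j=W(t_j)$, and fix $\alpha$ and $M$ as above. We will take $L$ large, then $\varepsilon$ small, then $N$ large.

\emph{The main pairs.} Let $[i]$ denote the word $\mathtt a^{N+i}\mathtt b_{-M}^N\cdots\mathtt b_M^N$. Let $[i;c,j]$ be the same word with the run of $\mathtt b_c$ changed to length $N+j$. Two aligned pairs start from $[0]$. Pair $+$ inserts $L$ copies of $\mathtt a$ into the first run, and pair $-$ deletes $L$ copies. So pair $s$ visits $[0],[s],\dots,[sL]$ in order. Its $k$th edit has mean weight $\E W(U_{(k)})$, where $U_{(k)}$ is the $k$th smallest of $L$ independent uniform variables.

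For $k\ge\lfloor t_0L\rfloor$, \emph{label} the word $[sk]$ by the position of walker $s$ after $k$ edits. Here the walker makes trip $j$ at one step per edit, beginning with edit $\lfloor t_jL\rfloor+1$, and rests between trips. For large $L$ the trips do not overlap, and $[sL]$ has label $s(M+1)$.

Give pair $s$ mass $\alpha_s$, and add up the fluxes between words according to their labels. This defines a flux $J_L$ between distinct labels. The edits in trip $j$ have mean weights tending to $W_j$, so $J_L$ tends to the flux of Lemma~\ref{lem:line} as $L\to\infty$. Its absorption probabilities $\psi_{M,L}$ therefore tend to $\psi_M$.

\emph{The auxiliary pairs.} We now add rare pairs that make very many edits. Their purpose is to connect words with equal labels. Say that a pair \emph{renews} a run of $N$ equal letters if it deletes them all and inserts, immediately to their right, a marker followed by $N$ copies of the same letter. Each such pair has its own marker symbol. For each $c$ with $|c|\le M$, add the following pairs.
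\begin{enumerate}
\item For each word $[i]$ with label $c$, a pair that starts at $[i]$ and renews the run of $\mathtt b_c$.
\item A pair that starts at $[0;c,1]$ and renews the run of $\mathtt a$.
\end{enumerate}
The number $H$ of auxiliary pairs does not depend on $N$. Give each of them probability $\varepsilon$, and give main pair $s$ probability $(1-H\varepsilon)\alpha_s$.

Until its marker appears, a pair of the first kind stays among the words $[i;c,\cdot]$, and a pair of the second kind stays among the words $[\cdot\,;c,1]$. Afterwards it visits words that no other pair visits, and its word determines how many edits are pending. Thus (A) holds. Let $S_c$ be the set of words visited by the auxiliary pairs belonging to $c$. These sets are disjoint, and the words $[i]$ in $S_c$ are exactly those with label $c$.

\emph{Words with equal labels become equivalent.} Let $\varphi(x)$ be the probability that the sampler started at $x$ ends at $[L]$. It equals $1$ on words with label $M+1$ and $0$ on words with label $-M-1$. By \eqref{eq:harm} and \eqref{eq:balance},
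\begin{equation}\label{eq:energy}
\sum_{x,y}J(x,y)\big(\varphi(y)-\varphi(x)\big)^2=\sum_{x,y}J(x,y)\big(\varphi(y)^2-\varphi(x)^2\big)\le C_W.
\end{equation}
Fix $j\in\mathbb Z$. Consider the transition in which an auxiliary pair lengthens its run from $N+j$ to $N+j+1$ before its marker appears. The pair contributes to this transition the flux
\[
\varepsilon N\int_0^1W(t)(1-t)\,\mathbb P\big(\mathrm{Bin}(N-1,t)-\mathrm{Bin}(N,t)=j\big)\,dt,
\]
where the binomials are independent. By the local central limit theorem, the probability is of order $N^{-1/2}$ for each $t\in(0,1)$. By Fatou's lemma the flux tends to infinity with $N$. Then \eqref{eq:energy} forces the increment of $\varphi$ across the transition to tend to zero.

Two words $[i]$ and $[i']$ with the same label $c$, $|c|\le M$, are joined through $[i;c,1]$ and $[i';c,1]$ by at most $2L+2$ such transitions. So, along a subsequence of $N$, the values of $\varphi$ on labelled words converge to a function $\bar\varphi$ of the label alone.

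\emph{Identifying the limit.} Sum \eqref{eq:harm} over $x\in S_c$. An auxiliary pair contributes either all of its jumps to this sum or none of them. By \eqref{eq:balance} applied to that pair alone, its contribution is at most $\varepsilon C_W$ in absolute value. Hence
\[
\Big|\sum_{c'}J_L(c,c')\big(\bar\varphi(c')-\bar\varphi(c)\big)\Big|\le\frac{H\varepsilon C_W}{1-H\varepsilon},\qquad |c|\le M.
\]
The chain with flux $J_L$ is absorbed almost surely, so the linear system defining $\psi_{M,L}$ is nonsingular. It follows that $\bar\varphi=\psi_{M,L}+O(\varepsilon)$.

From $[0]$ the sampler surely reaches a word with label $0$. Therefore $q([L])$ tends to $\psi_{M,L}(0)+O(\varepsilon)$ along the subsequence, while $p_1([L])=\alpha+O(\varepsilon)$. Let $\varepsilon\to0$, then $L\to\infty$, then $M\to\infty$. Lemma~\ref{lem:line} gives
\[
\sup\err\ \ge\ \min\Big\{1,\frac{\alpha W_r+v^-}{W_0}\Big\}-\alpha .
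\]
If $v^-\ge W_0$ or $W_r\le W_0$, let $\alpha\to0$. Otherwise take $\alpha=(W_0-v^-)/W_r$, which makes the right side $v^+/W_r$. In each case
\[
\sup\err\ \ge\ \min\Big\{1,\frac{\max(v^+,v^-)}{\max(W_0,W_r)}\Big\}.
\]
Finally, refine the partition with $t_0\to0$ and $t_r\to1$, so that $v^\pm\to V^\pm$.
\end{proof}

\begin{example}
For $W(t)=1+\delta\sin(2\pi kt)$, with $0<\delta<1$ and $k\in\mathbb N$, the worst-case error is $\min(1,2k\delta)$. So weights arbitrarily close to the exact one in the uniform norm can have worst-case error one.
\end{example}

\begin{example}
If $w$ is integrable, then $W(1)=0$ and $\beta(W)=1$. This includes $w\equiv1$ and the weight $w(t)=(1-t+\varepsilon)^{-2}$ considered in \cite{bnm}. Both are valid for a network that sees the time.
\end{example}

\begin{remark}
The construction uses a dependent coupling and alignments that are far from minimal, as Edit Flows permits. The next two subsections use only the standard independent couplings.
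\end{remark}

\subsection{Flow matching with a time-blind $X_1$-predictor}
Let $g(x,z)=\int_0^1w(t)p_t(x|z)\,dt$, where $p_t(\cdot|z)$ is the density of $\mathcal N(tz,(1-t)^2I)$. This kernel is smooth and positive for $x\ne z$. Off the support of $p_1$, \eqref{eq:min} gives
\[
\hat x(x)-x=\frac{J(x)}{\mu(x)},\qquad J(x)=\int g(x,z)(z-x)\,p_1(dz),\qquad \mu(x)=\int g(x,z)\,p_1(dz).
\]
Since $w(t)(X_1-X_t)=W(t)(X_1-X_0)$, the field $J$ is integrable, and
\begin{equation}\label{eq:div}
\int\nabla f\cdot J\,dx=\int_0^1W(t)\,\partial_t\langle p_t,f\rangle\,dt=\langle\nu,f\rangle,\qquad f\in C_c^\infty(\mathbb R^d).
\end{equation}
These formulas hold for every compactly supported $p_1$.

\begin{theorem}\label{thm:gauss}
For Gaussian flow matching and every $\tau\in(0,1)$,
\[
\sup_{d,\,p_1}\err\ \ge\ 1-\frac{\min(W(0),W(\tau))}{\max(W(0),W(\tau))}.
\]
Consequently, the sampler is always exact if and only if $W$ is constant. The supremum equals $\beta(W)$ if $W$ is monotone or $W(0)W(1)=0$.
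\end{theorem}
\begin{proof}
Put $\sigma^2=2/\tau-1>1$. To begin with, let $p_1$ have mass $\alpha$ spread uniformly over the sphere of radius $\sigma\sqrt d$, and mass $1-\alpha$ at the origin. Fix $c\in(0,1)$, and choose $r_d$ with $\mathbb P(\|X_0\|>r_d)=c$. Then $r_d^2/d\to1$ as $d\to\infty$.

Given that $X_1$ lies on the sphere, $\|X_t\|^2/d$ tends in probability to
\[
(1-t)^2+\sigma^2t^2=1-2t(1-t/\tau).
\]
Given $X_1=0$, it tends to $(1-t)^2$. Thus $\mathbb P(\|X_t\|>r_d)\to\alpha\mathbf 1_{t>\tau}$ for $t\notin\{0,\tau\}$.

By \eqref{eq:div}, and since $\nu$ has total mass zero, the outward flux of $J$ through $\{\|x\|=r_d\}$ is $\nu(\|x\|>r_d)$. The measure $dW$ has no atoms, so by dominated convergence this flux tends to
\[
\alpha W(1)-cW(0)-\alpha\big(W(1)-W(\tau)\big)=\alpha W(\tau)-cW(0).
\]
Suppose this limit is nonzero, and fix a large $d$. By rotational symmetry, the normal component of $J$ has the sign of the limit at every point of $\{\|x\|=r_d\}$. Now replace the uniform law on the data sphere by a sufficiently fine discrete approximation on that sphere. The sign persists, because $g$ is uniformly continuous on the product of the two disjoint spheres.

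If $W(\tau)<W(0)$, take $\alpha=1$ and $c>W(\tau)/W(0)$. The sampler cannot leave the ball of radius $r_d$, so $\err\ge1-c$. If $W(\tau)>W(0)$, take $\alpha>W(0)/W(\tau)$ and $c$ close to $1$. The sampler cannot enter that ball, so $q(0)\le1-c$ and $\err\ge c-\alpha$. Optimizing over $\alpha$ and $c$ proves the inequality. The remaining claims follow from Theorem~\ref{thm:upper}, letting $\tau\to1$ for the last one.
\end{proof}

\begin{remark}
The two outcomes that the proof distinguishes are separated by a distance of order $\sqrt d$, so the error is visible at the scale of the data. For non-monotone $W$ with $W(0)W(1)>0$, we have not determined the exact Gaussian worst case.
\end{remark}

\subsection{Dropping the hazard from insertion models}
Now consider Edit Flows that start from the empty word and only insert, with $w\equiv1$. This is an idealization of the text model of OneFlow. Condition (A) says that no data word is a proper subsequence of another. Under it, the weight $w=h$ would give exact samples.

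Let $\Lambda(x)=\sum_yJ(x,y)/\mu(x)$ be the learned total multiplier, which is the predicted number of missing letters. Write $Y_0,\dots,Y_\ell$ for the successive words on a path, so that $\ell$ is the final length. Let $P$ be the law of this sequence under the training process, and $Q$ its law under the sampler. For $k\le\ell+1$, put
\[
G_k=\prod_{j<k}\frac{\Lambda(Y_j)}{1+\Lambda(Y_j)}.
\]
Thus $G_0=1$ and $G_{\ell+1}=0$. For $k\le\ell$, put $\Delta_k=G_k-G_{k+1}=G_k/(1+\Lambda(Y_k))$.

\begin{lemma}\label{lem:lr}
We have $dP/dQ=(\ell+1)G_\ell$. Moreover $\Delta_{k\wedge\ell}$ is a $Q$-martingale, with $\Delta_\ell=G_\ell$ and $\sum_{k\le\ell}\Delta_k=1$.
\end{lemma}
\begin{proof}
Read backwards, a training path deletes uniformly chosen letters. Let $\pi(x|y)$ be the probability that one such deletion turns $y$ into $x$. Given the data word, the insertion times are uniform order statistics, independent of the order of insertion. So for $x$ of length $k$,
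\begin{equation}\label{eq:insflux}
\mu(x)=\E_P\Big[\frac{\mathbf 1_{Y_k=x}}{\ell+1}\Big],\qquad
J(x,y)=\E_P\Big[\frac{\ell-k}{\ell+1}\mathbf 1_{Y_k=x,\,Y_{k+1}=y}\Big].
\end{equation}
Writing $\ell-k=1+(\ell-k-1)$, we get $J(x,y)=\pi(x|y)\mu(y)(1+\Lambda(y))$. The sampler therefore has transition probabilities
\[
Q(x,y)=\pi(x|y)\,\frac{\mu(y)(1+\Lambda(y))}{\mu(x)\Lambda(x)}.
\]
Multiply these along a path. At the empty word $\mu(1+\Lambda)=1$. At a data word $z$ we have $\Lambda(z)=0$ and $\mu(z)=p_1(z)/(\ell+1)$. The product is thus $p_1(z)\prod_k\pi(Y_k|Y_{k+1})$ divided by $(\ell+1)G_\ell$, which proves the first claim.

For $x\notin K$ we have $\sum_y\pi(x|y)\mu(y)=\mu(x)$, and hence $\sum_yQ(x,y)/(1+\Lambda(y))=1/\Lambda(x)$. So for $k<\ell$, the conditional mean of $\Delta_{k+1}$ is $G_{k+1}/\Lambda(Y_k)=\Delta_k$. The last two identities follow from the definitions.
\end{proof}

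\begin{theorem}\label{thm:ins}
Let $w\equiv1$, and consider data distributions satisfying (A) on words of length at most $n$.
\begin{enumerate}
\item[(a)] Over all finite alphabets, $\displaystyle\sup\err=1-(1+o(1))\frac{(\log n)^2}{n}$ as $n\to\infty$.
\item[(b)] Over the alphabet $\{0,1\}$, $\sup\err\to1$ as $n\to\infty$.
\end{enumerate}
\end{theorem}
\begin{proof}
Part (b) is proved in Appendix~\ref{app:binary}. We prove (a).

\emph{Upper bound on the error.} Passing from paths to endpoints cannot increase total variation. So by Lemma~\ref{lem:lr},
\[
1-\err\ \ge\ \eta:=\E_Q\min\{1,(\ell+1)G_\ell\}.
\]
We may assume $\eta\le(\log n)^2/n$. Since $G_\ell\le1$, we have $\Delta_0=\E_QG_\ell\le\eta$.

Put $m=\lfloor n/(\log n)^3\rfloor$ and $\mathcal E=\{\ell\ge m,\ G_m\ge1/2\}$. Outside $\mathcal E$, the sum of the $\Delta_k$ over $k\le\min(m-1,\ell)$ exceeds $1/2$. By Markov's inequality, $Q(\mathcal E)\ge1-2m\eta=1-o(1)$.

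Define
\[
\xi_k=\frac{\Delta_k}{G_k+1/m},\qquad a_k=\log\frac{G_k+1/m}{G_{k+1}+1/m}.
\]
Then $\xi_k=1-e^{-a_k}$. Since $G_{k+1}$ is known at step $k$, the martingale property gives, for $k<\ell$,
\[
\E_Q[\xi_{k+1}\mid Y_0,\dots,Y_k]-\xi_k=(e^{a_k}-1)-(1-e^{-a_k})\ge a_k^2 .
\]
On $\mathcal E$ we have $\xi_\ell\le\min\{1,mG_\ell\}\le\min\{1,(\ell+1)G_\ell\}$. The event $\mathcal E$ is known at step $m$. Summing from that step and using Cauchy--Schwarz,
\[
\eta\ \ge\ \E_Q[\mathbf 1_{\mathcal E}\,\xi_\ell]\ \ge\ \E_Q\Big[\mathbf 1_{\mathcal E}\sum_{k=m}^{\ell-1}a_k^2\Big]\ \ge\ \frac1n\,\E_Q\Big[\mathbf 1_{\mathcal E}\Big(\log\frac{G_m+1/m}{G_\ell+1/m}\Big)^2\Big].
\]
The event $\mathcal E\cap\{G_\ell>1/m\}$ has probability at most $\eta$. On the rest of $\mathcal E$, the logarithm is at least $\log(m/4)=(1-o(1))\log n$. Hence $\eta\ge(1-o(1))(\log n)^2/n$.

\emph{Lower bound on the error.} We choose data whose length stays hidden until the last insertion. Take the alphabet $\mathbb F_2^n$. Given its length $l$, let the data word be uniform among the $l$-tuples that are linearly dependent and have no dependent proper subsequence. Such tuples exist for $1\le l\le n$: take $l-1$ independent vectors followed by their sum. Condition (A) holds by minimality.

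By invariance under $GL_n(\mathbb F_2)$, given any length $l>k$, the word $Y_k$ is uniform among independent $k$-tuples. Let the probability of length $l$ be proportional to $(l+1)r_l$. By \eqref{eq:insflux}, a sampler at an independent $k$-tuple finishes at its next insertion with probability
\[
\frac{r_{k+1}}{\sum_{l>k}(l-k)r_l}.
\]
Put $T=\lfloor n/\log n\rfloor$ and $\rho=1-1/T$. Choose
\[
r_l=\frac{\rho^{l-1}}{T^2}\quad(1\le l\le n-T),\qquad r_n=\frac{\rho^{n-T}}{T},
\]
and $r_l=0$ otherwise. For $0\le k\le n-T$, geometric summation gives $\sum_{l>k}r_l=\rho^k/T$, and then $\sum_{l>k}(l-k)r_l=\rho^k$. So each of the first $n-T$ insertions finishes with conditional probability $T^{-2}$, and $Q(\ell<n)\le n/T^2$.

On the other hand, $\sum_l(l+1)r_l\ge1$ and $\rho^{n-T}\le e/n$. Hence $P(\ell=n)\le(n+1)r_n=O((\log n)/n)$, and
\[
1-\err\le Q(\ell<n)+P(\ell=n)\le(1+o(1))\frac{(\log n)^2}{n}.\qedhere
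\]
\end{proof}

\begin{example}
Two data words are enough for a substantial bias. Give $\mathtt a^n$ probability $\varepsilon$ and $\mathtt a^{m-1}\mathtt b$ probability $1-\varepsilon$. Let $n\to\infty$. By \eqref{eq:insflux}, for $1\le j\le m$ the sampler at $\mathtt a^{m-j}$ inserts $\mathtt b$ with limiting probability
\[
\frac{j}{j^2+m(m+1)\varepsilon/(1-\varepsilon)}.
\]
As $m\to\infty$, the probability that it never does so tends to
\[
\exp\Big(-\int_0^1\frac{u\,du}{u^2+\varepsilon/(1-\varepsilon)}\Big)=\sqrt\varepsilon .
\]
A long word that makes up $1\%$ of the data then makes up $10\%$ of the samples.
\end{example}

\begin{remark}
Lemma~\ref{lem:lr} also gives a correction that needs no retraining. Accept a run with probability $(\ell+1)G_\ell/(n+1)$, which can be computed from the network outputs along the run. Accepted words have law exactly $p_1$, and the expected number of runs is $n+1$.

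This cost is nearly optimal among selection rules. A rule that returns one of $k$ independent runs has output law at most $kq$, so its error is at least $1-k(1-\err)$. On the data in part (a), error below $1/2$ therefore requires $k=\Omega(n/(\log n)^2)$.
\end{remark}

\appendix
\section{Lemma~\ref{lem:harm} for Gaussian flow matching}\label{app:flow}
Fix $z\in K$, and let $r=\|x-z\|$ be small. For $1-t\in[r,2r]$ we have $\|x-tz\|\le(1-t)(1+\|z\|)$, so $p_t(x|z)\ge cr^{-d}$. Since $W(1)>0$, it follows that $g(x,z)\ge c'r^{-d}$. The kernels of the other atoms are bounded near $z$, so $\|\hat x(x)-z\|=O(r^d)$. As $d\ge2$,
\[
(\hat x(x)-x)\cdot(x-z)\le-\tfrac12\|x-z\|^2
\]
near $z$. Thus each atom attracts a neighbourhood of itself. Hence $\varphi$ is the indicator of an open set, and it is constant near each atom.

We claim that
\begin{equation}\label{eq:weak}
\int\varphi\,\nabla f\cdot J\,dx=\langle\nu,\varphi f\rangle,\qquad f\in C_c^\infty(\mathbb R^d).
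\end{equation}
If $f$ is supported near an atom, this follows from \eqref{eq:div}. Suppose instead that $f$ is supported in $\mathbb R^d\setminus K$. There $J$ is smooth, and $\nu$ has density $-\operatorname{div}J$. The local flow $\Phi_u$ of $J$ has the same orbits as the sampler, so $\varphi\circ\Phi_u=\varphi$. For small $u$, a change of variables gives
\[
\int\varphi\,(f\circ\Phi_u)\det D\Phi_u\,dx=\int\varphi f\,dx.
\]
Differentiating at $u=0$ gives $\int\varphi\operatorname{div}(fJ)\,dx=0$, which is \eqref{eq:weak}. A partition of unity proves the claim for all $f$.

Finally, take cutoff functions $f$ that increase to $1$ with $\|\nabla f\|_\infty\to0$. Since $J$ is integrable and $\nu$ is finite, \eqref{eq:weak} yields $\langle\nu,\varphi\rangle=0$.\qed

\section{Insertion models over a binary alphabet}\label{app:binary}
We prove Theorem~\ref{thm:ins}(b). The length is again hidden until a short word could be completed. This time we use a random codebook, in the manner of Wyner's soft covering argument \cite{wyner}.

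\begin{lemma}\label{lem:code}
Fix $r\ge2$, and put $m=n-r+1$. For large $n$ there are laws $P_{\rm s}$ on $\{0,1\}^m$ and $P_{\rm l}$ on $\{0,1\}^n$ with the following properties. No word in the support of $P_{\rm s}$ is a subsequence of a word in the support of $P_{\rm l}$. For every $k\le m-1$, the two resulting laws of $Y_k$ are within total variation $\delta_n$, where $\delta_n\to0$.
\end{lemma}
\begin{proof}
Let $P_{\rm l}$ be the empirical law of $B=\lceil2^nn^{-r+1/2}\rceil$ independent uniform words. These have at most $Bn^{r-1}=o(2^m)$ subsequences of length $m$. Let $P_{\rm s}$ be uniform on the remaining words of length $m$. Then the first property holds, and under $P_{\rm s}$ the law of $Y_{m-1}$ is within $o(1)$ of uniform.

Put $k=m-1=n-r$. Averaged over the codebook, the $\chi^2$-divergence between the law of $Y_k$ under $P_{\rm l}$ and the uniform law is at most $2^k\zeta/B$. Here $\zeta$ is the probability that two independent choices of $r$ deletions from one uniform word give the same result.

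Describe a choice by the increasing map $f:\{1,\dots,k\}\to\{1,\dots,n\}$ that lists the retained positions. Write $f(j)=j+\#\{i:u_i<j\}$, with $0\le u_1\le\dots\le u_r\le k$. Two choices $f,f'$ give the same result with probability $2^{-\#\{j:f(j)\ne f'(j)\}}$. Indeed, $\max(f(j),f'(j))$ is strictly increasing, so each nontrivial constraint involves a fresh bit. The maps differ in at least $\|u-u'\|_\infty$ places, since $f(j)>f'(j)$ whenever $u_i<j\le u_i'$. Therefore
\[
\zeta\le\binom nr^{-1}\sum_{v\in\mathbb Z^r}2^{-\|v\|_\infty}=O(n^{-r}).
\]
So some codebook has $\chi^2$-divergence $O(n^{-1/2})$. This proves the second property for $k=m-1$. Further deletions cannot increase total variation, which proves it for smaller $k$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:ins}(b)]
Take $p_1=(1-\varepsilon)P_{\rm s}+\varepsilon P_{\rm l}$, which satisfies (A). Let $\varphi(x)$ be the probability that the sampler started at $x$ ends at a word of length $m$. Let $s_k$ and $l_k$ be the means of $\varphi(Y_k)$ under $P_{\rm s}$ and $P_{\rm l}$. Then $s_m=1$ and $l_m=0$, and $s_0=l_0$ is the probability of sampling a short word.

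Sum \eqref{eq:harm} over the words of length $k<m$, using \eqref{eq:insflux}. This gives
\[
l_{k+1}-l_k=-c_k(s_{k+1}-s_k),\qquad c_k=\frac{(1-\varepsilon)(n+1)(m-k)}{\varepsilon(m+1)(n-k)}.
\]
For $k=m-1$ we obtain $l_{m-1}\le c_{m-1}\le(1+o(1))/(\varepsilon r)$.

Put $e_k=s_k-l_k$. Then $e_0=0$, and $|e_k|\le\delta_n$ for $k\le m-1$ by Lemma~\ref{lem:code}. The recursion can be written as
\[
l_{k+1}-l_k=-\frac{c_k}{1+c_k}(e_{k+1}-e_k).
\]
The coefficients $c_k/(1+c_k)$ lie in $[0,1]$ and decrease with $k$. Summation by parts therefore gives $|l_0-l_{m-1}|\le\delta_n$. With $\varepsilon=r^{-1/2}$ we conclude that
\[
\err\ge1-\varepsilon-l_0\ge1-2r^{-1/2}-o(1).
\]
Since $r$ is arbitrary, the result follows.
\end{proof}

\end{document}
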